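# Asynchronous Uniform Sampling Attains the Information Dimension of Bandlimited PAM Processes with Discrete-Continuous Symbols

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sampling and lossy compression of non-Gaussian cyclostationary processes generated by pulse-amplitude modulation (PAM). A fraction $d\in(0,1)$ of the symbols, at unknown positions forming a stationary ergodic pattern, are i.i.d. with finite variance and differential entropy. The others are i.i.d. over a finite constellation, and the symbol spectrum is bounded. The pulse is bandlimited, and its spectrum is bounded and almost everywhere nonzero on an edge band wider than $d$ times the symbol rate. We prove that a uniform sampler incommensurate with the symbol clock allows stable recovery of the symbols, at every known sampling phase, if it takes more than $d$ samples per symbol, and does not if it takes fewer. For i.i.d. symbols, $d$ is the Rényi information dimension. The Wu–Verdú limit of compressed sensing is thus attained by an ordinary sampler, despite aliasing, with no prefilter and no randomization. Stability here is qualitative, and no efficient decoder is given. For weakly mixing patterns and sampling rates above $d$, we also determine the rate-distortion function (RDF) of the asynchronous samples, up to a term that vanishes with the distortion.

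## I. Introduction

The statistics of a communications signal repeat with its symbol clock, so the signal is a continuous-time cyclostationary process [5]. A relay or a recorder samples it with a different clock. Sampling is *synchronous* if the ratio of the two clock periods is rational, and *asynchronous* otherwise. The designer of such a device must decide how many samples to take and how many bits to spend on each.

The second question has been studied for Gaussian sources. Kipnis, Goldsmith and Eldar found the RDF in the synchronous case [4]. Abakasanga, Shlezinger and Dabora treated asynchronous samples without memory [3]. Tan, Dabora and Poor obtained limiting expressions for finite memory [1], [2], and conjectured that the sampling phase does not affect the RDF. A Gaussian model, however, retains only the autocorrelation. A transmitter that is often silent, or often sends constellation points, has far fewer real degrees of freedom than its autocorrelation suggests. In this work we ask whether an asynchronous sampler can operate at the rate of these degrees of freedom, and what the RDF of its samples is.

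The benchmark comes from compressed sensing. Wu and Verdú showed that i.i.d. discrete-continuous symbols require $d$ linear measurements per symbol, where $d$ is the weight of the continuous part [6], [7]. This limit is attained by i.i.d. random matrices [7], by spatially coupled random matrices [8], and by partial Hadamard matrices designed for the source [9]. Sources with memory are treated in [10], [11]. Javanmard and Montanari pointed out that random matrices are hard to realize by physical sampling, and gave numerical evidence that random Gabor measurements approach the limit [12]. Uniform samples are used in [13], for finite or periodic impulse trains, with particular kernels and about two samples per impulse. The high-resolution RDF of a discrete-continuous source observed directly is given in [14]. We know of no earlier proof that aliased uniform samples of a general bandlimited pulse attain the limit $d$.

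The difficulty is that the measurement matrix is imposed by the pulse and the clocks. Arguments based on generic matrices have many free parameters, whereas here there is only the sampling phase. Nonsingularity of finite submatrices is also insufficient, since stability must hold uniformly in the blocklength.

**Main Contributions:** For the model of Sec. III, Thm. 1 shows that the threshold rate for stable recovery from asynchronous samples is exactly $d$. The decoder knows neither the positions of the continuous symbols nor the values of the discrete ones. For weakly mixing patterns, Thm. 2 places the RDF within a constant of a reverse water-filling expression, and identifies the limiting difference at small distortion when the rate exceeds $d$. The proofs rest on two observations. First, the sampling operator is a polynomial in a phase variable, and its constant term is free of aliasing. Second, a small change of phase adds little entropy to a discrete observation, although it supplies new linear equations.

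**Organization:** Sec. II collects definitions, Sec. III sets up the model, Sec. IV states and discusses the results, and Sec. V concludes. The proofs are in the appendices.

## II. Preliminary Background

### A. Notations

Logarithms are natural, $j=\sqrt{-1}$, and $[n]=\{0,\dots,n-1\}$. Entropy, entropy rate, differential entropy, mutual information and relative entropy are written $H$, $\bar H$, $h$, $I$ and $\mathrm{KL}$.

The complex space $\ell^2=\ell^2(\mathbb Z)$ has standard basis $(e_k)$, and $\hat b(f)=\sum_k b_ke^{-2\pi jfk}$. For $F\subset\mathbb Z$, $\ell^2(F)$ consists of the sequences supported on $F$, and $1_F$ is the projection onto it. For an interval $J$ with $|J|<1$, $\Pi_J$ is the projection onto the sequences whose transforms vanish outside $J+\mathbb Z$. The Frobenius norm is $\|\cdot\|_{\rm F}$, and $\mathsf I$ is the identity matrix. We identify a binary sequence with its support.

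### B. Sampled Cyclostationary Processes

Time is measured in symbol intervals. A real process $X(t)$ is *cyclostationary* if $X(\cdot+1)$ has the same law as $X(\cdot)$. Sampling with interval $T_s$, rate $f_s=1/T_s$ and phase $\phi$ gives

$$Y_\phi[i]=X(\phi+iT_s),\qquad i\in\mathbb Z .$$

Sampling is asynchronous when $T_s\notin\mathbb Q$.

A stationary sequence is *weakly mixing* if, for every bounded function of it, the absolute covariances between that function and its shifts have Cesàro limit zero. Examples are i.i.d. sequences and irreducible aperiodic finite Markov chains.

### C. The Rate-Distortion Function

**Definition 1.** A pair $(R,D)$ is *achievable* if there are codes of blocklength $l=1,2,\dots$, with at most $e^{lR}$ codewords, whose reconstructions satisfy

$$\limsup_{l\to\infty}\frac1l\sum_{i\in[l]}\mathbb E\big(Y_\phi[i]-\hat Y[i]\big)^2\le D .$$

The RDF $R_\phi(D)$ is the infimum of the rates $R$ for which $(R,D)$ is achievable.

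## III. Problem Formulation and Model

The source is

$$X(t)=\sum_{k\in\mathbb Z}A_k\,g(t-k),\qquad A_k=S_kV_k+(1-S_k)U_k .$$

We make three assumptions.

**(A1)** The sequences $S,U,V$ are independent. The pattern $S$ is binary, stationary and ergodic, with $\Pr\{S_0=1\}=d\in(0,1)$. The $U_k$ are i.i.d. on a finite set $\mathcal U\subset\mathbb R$. The $V_k$ are i.i.d. real variables with a density, finite variance $\sigma^2$ and finite differential entropy.

**(A2)** For some $C$, $\mathbb E(\sum_kc_kA_k)^2\le C\sum_kc_k^2$ for all finitely supported real $c$.

**(A3)** The pulse $g(t)=\int_{-W}^W\hat g(f)e^{2\pi jft}\,df$ is real, and $\hat g$ is bounded and vanishes for $|f|>W$. Moreover, $\hat g\ne0$ almost everywhere on $[W-B,W]$ for some $B>d$.

Assumption (A2) makes the series converge in mean square. It holds if $S$ is i.i.d. and $\mathbb EA_0=0$, and for any $S$ if $\mathbb EU_0=\mathbb EV_0=0$. Taking $\mathcal U=\{0\}$ gives sparse or bursty signals. Sinc, raised-cosine and root-raised-cosine pulses satisfy (A3) for every $d$, also after a nonzero channel with finitely many paths.

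The source law and the pulse are known. As in [1], so are $T_s$ and $\phi$.

**Definition 2.** The symbols are *stably recoverable* from $Y_\phi$ if, for every $\eta>0$, there are $\delta>0$, $K<\infty$ and estimators $\psi_k$ with the following properties. Each $\psi_k$ uses only the samples with $|\phi+iT_s-k|\le K$. For every sequence $\tilde Y$, jointly distributed with the source in any way,

$$\limsup_{l\to\infty}\frac1l\sum_{i\in[l]}\mathbb E(\tilde Y[i]-Y_\phi[i])^2\le\delta
\quad\Longrightarrow\quad
\limsup_{n\to\infty}\frac1n\sum_{k\in[n]}\mathbb E(A_k-\psi_k(\tilde Y))^2\le\eta .$$

The perturbation may thus be thermal noise or the error of a source code.

Two auxiliary results are needed to describe the RDF.

**Lemma 1.** For any mean-square continuous cyclostationary process and any $T_s\notin\mathbb Q$, $R_\phi(D)$ does not depend on $\phi$.

We therefore write $R(D)$. This elementary lemma includes the Gaussian sources of [1], and so confirms the conjecture made there.

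Let $\mathsf G_\phi$ be the infinite matrix with entries $g(\phi+iT_s-k)$, and let $\mathcal I_n=\{i:0\le\phi+iT_s<n\}$. Let $\mathsf M_{\phi,n}$ be its submatrix with rows $\mathcal I_n$ and columns $S\cap[n]$. Put

$$\nu_{\phi,n}=\frac1n\,\mathbb E\sum_u\delta_{\lambda_u},$$

where the $\lambda_u$ are the $|S\cap[n]|$ eigenvalues of $\sigma^2\mathsf M_{\phi,n}^T\mathsf M_{\phi,n}$.

**Lemma 2.** Under (A1)–(A3), if $T_s\notin\mathbb Q$, then $\nu_{\phi,n}$ converges weakly, uniformly in $\phi$, to a compactly supported measure $\nu$ of mass $d$ that does not depend on $\phi$.

*Proof of Lemmas 1 and 2:* See Appendix A. ∎

For $0<D<D_{\max}\triangleq T_s\int\lambda\,d\nu$, define the water level $\theta$ and the rate $R_G(D)$ by

$$D=T_s\int\min(\lambda,\theta)\,d\nu(\lambda),\qquad R_G(D)=\frac{T_s}2\int\log^+\frac\lambda\theta\,d\nu(\lambda). \tag{1}$$

Finally, define the *label* $L_k$ to be $U_k$ if $S_k=0$, and an extra letter if $S_k=1$. It is almost surely a function of $A_k$. The entropy rate of the labels and the non-Gaussianity of $V_0$ are

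$$\bar H(L)=\bar H(S)+(1-d)H(U_0),\qquad \Delta\triangleq\tfrac12\log(2\pi e\sigma^2)-h(V_0).$$

## IV. Main Theorems and Discussion

**Theorem 1.** Assume (A1)–(A3).

(a) If $f_s>d$, then for Lebesgue-almost every $\phi$, every symbol $A_k$ is almost surely equal to a measurable function of $Y_\phi$.

(b) If $f_s>d$ and $T_s\notin\mathbb Q$, the symbols are stably recoverable from $Y_\phi$ for every $\phi$.

(c) If $f_s<d$, the symbols are not stably recoverable from $Y_\phi$ for any $\phi$.

*Proof:* See Appendices B and C. ∎

**Theorem 2.** Assume (A1)–(A3), let $S$ be weakly mixing, and let $T_s\notin\mathbb Q$. For $0<D<D_{\max}$,

$$R_G(D)-T_s\,d\,\Delta\;\le\;R(D)\;\le\;R_G(D)+T_s\bar H(L). \tag{2}$$

If also $f_s>d$, then

$$R(D)=R_G(D)+T_s\big(\bar H(L)-d\,\Delta\big)+o(1)\qquad\text{as }D\to0. \tag{3}$$

**Corollary 1.** Assume (A1)–(A3), let $S$ be weakly mixing, and let $T_s\notin\mathbb Q$. Then the rate per unit time satisfies

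$$\lim_{D\to0}\frac{f_s\,R(D)}{\frac12\log(1/D)}=\min(f_s,d).$$

*Proof of Thm. 2 and Corollary 1:* See Appendix D. ∎

### A. Discussion

**Remark 1 (Aliasing loses no degrees of freedom).** The samples cannot carry more than $f_s$ real degrees of freedom per unit time, and the source has only $d$. Corollary 1 says that the smaller number is always attained. Above the threshold, (3) shows that the samples also carry the whole entropy of the labels. For example, take a raised-cosine signal whose i.i.d. symbols are Gaussian with probability $0.1$ and BPSK otherwise. Any irrational rate above one sample per ten symbols suffices for stable recovery.

**Remark 2 (Synchronous sampling).** Irrationality cannot be dropped from Thm. 1(b). Take the sinc pulse, i.i.d. symbols with $d<1/2$, $T_s=2$ and $\phi=0$. The samples are the even symbols, so the odd ones are lost although $f_s>d$. By Thm. 1(a), such phases form a null set. A synchronous sampler can stay at one of them, whereas the phase of an asynchronous sampler equidistributes.

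**Remark 3 (Finite memory).** The finite-memory assumption of [1] has to be given up to reach the threshold. Suppose $g$ has bounded support, $S$ is i.i.d. and $f_s<1$. For large $n$, a run of $n$ continuous symbols affects only $f_sn+O(1)<n$ samples, so it cannot be recovered. Such runs occur with positive frequency.

**Remark 4 (Comparison with random matrices).** Gaussian matrices give an error proportional to the noise power [7], and spatial coupling also gives an efficient decoder [8]. We claim neither. Thm. 1 gives no bound on $\delta$ or $K$ in terms of $\eta$, and it does not cover singular continuous symbols or the rate $f_s=d$.

## V. Conclusion

For bandlimited PAM satisfying (A1)–(A3), an asynchronous uniform sampler has recovery threshold $d$, which for i.i.d. symbols is that of the best linear measurement system. Above this threshold, and for weakly mixing patterns, its small-distortion RDF is a water-filling term plus the label entropy, minus the non-Gaussianity of the continuous symbols. The main remaining problems are to quantify the sensitivity to noise, to find efficient decoders, and to treat singular symbol laws.

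## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* We use continuity of the RDF under mean-square perturbations, as in [15]. Cyclostationarity gives $R_{\phi+1}=R_\phi$. Deleting one sample does not affect the RDF, so $R_{\phi+T_s}=R_\phi$.

Fix $\phi'$, $R>R_\phi(D)$ and $\epsilon>0$. Since $\mathbb Z+T_s\mathbb Z$ is dense, we may move $\phi$ within its coset until $\sup_i\mathbb E(Y_{\phi'}[i]-Y_\phi[i])^2\le\epsilon^2$. The codebooks for $\phi$, with nearest-neighbor encoding, then achieve $(R,(\sqrt D+\epsilon)^2)$ at $\phi'$. Letting $\epsilon\to0$ slowly with the blocklength gives $R_{\phi'}(D)\le R$. Exchanging $\phi$ and $\phi'$ completes the proof. ∎

We next record properties of $\mathsf G_\phi$ that hold for every $T_s$. Let $m=\lceil2WT_s\rceil$. Folding the spectrum onto $[W-f_s,W]$ gives

$$(\mathsf G_\phi b)_i=\int_{W-f_s}^We^{2\pi jf(\phi+iT_s)}\sum_{p=0}^me^{-2\pi jpf_s\phi}\,(\hat g\hat b)(f-pf_s)\,df .$$

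By Parseval's identity,

$$\|\mathsf G_\phi b\|^2=f_s\int_{W-f_s}^W\Big|\sum_{p=0}^me^{-2\pi jpf_s\phi}\,(\hat g\hat b)(f-pf_s)\Big|^2df . \tag{A.1}$$

These formulas show that $\gamma\triangleq\sup_\phi\|\mathsf G_\phi\|$ is finite and that $\mathsf G_\phi$ is norm-continuous in $\phi$. The operator $\Gamma_\phi=\mathsf G_\phi^*\mathsf G_\phi$ is $T_s$-periodic in $\phi$, and $(\Gamma_{\phi-1})_{k,k'}=(\Gamma_\phi)_{k+1,k'+1}$.

Row $0$ and column $0$ of $\mathsf G_\phi$ depend continuously on $\phi$ in $\ell^2$. Their tails are therefore uniformly small for $\phi$ in a compact set. Summing over the rows in $\mathcal I_n$ and the columns in $[n]$ gives

$$\sup_\phi\|1_{\mathcal I_n}\mathsf G_\phi-\mathsf G_\phi1_{[n]}\|_{\rm F}^2=o(n). \tag{A.2}$$

Applying (A2) to each row, we obtain

$$\sup_\phi\mathbb E\|1_{\mathcal I_n}Y_\phi-\mathsf G_\phi1_{[n]}A\|^2=o(n). \tag{A.3}$$

From now on, $\Phi$ is uniform on $[0,T_s)$, with addition modulo $T_s$, and is independent of the source.

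*Proof of Lemma 2.* This is the usual moment argument for a density of states. Let $\mathsf K_\phi=1_S\Gamma_\phi1_S$. By (A.2), the matrix $\mathsf M_{\phi,n}^T\mathsf M_{\phi,n}$, padded with zeros, is within $o(\sqrt n)$ in Frobenius norm of both $\mathsf K_\phi1_{[n]}$ and $1_{[n]}\mathsf K_\phi$. Hence, for each $p\ge1$,

$$\operatorname{tr}(\mathsf M_{\phi,n}^T\mathsf M_{\phi,n})^p=\sum_{k\in[n]}(\mathsf K_\phi^p)_{k,k}+o(n),$$

uniformly in $\phi$ and $S$. Now $\mathbb E(\mathsf K_\phi^p)_{k,k}=\mathbb E(\mathsf K_{\phi-k}^p)_{0,0}$ is a continuous $T_s$-periodic function of $\phi-k$. Weyl's equidistribution theorem gives convergence of every moment, uniformly in $\phi$. All the measures have mass $d$ and support in $[0,\sigma^2\gamma^2]$. They therefore converge to the measure defined by

$$\int F\,d\nu=\mathbb E\big[S_0\,F(\sigma^2\mathsf K_\Phi)_{0,0}\big]. \tag{A.4}$$

∎

## Appendix B: The Rank of the Sampling Operator

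Let $\mathsf T$ be the measure-preserving map that sends $\Phi$ to $\Phi-1$ and shifts each random sequence one step to the left. A uniformly bounded random operator $\mathsf H$ on $\ell^2$ is *covariant* if $\mathsf H_{k,k'}\circ\mathsf T=\mathsf H_{k+1,k'+1}$. These operators form a finite von Neumann algebra with faithful trace $\mathbb E\mathsf H_{0,0}$.

A random closed subspace is covariant if its projection is. Its dimension is the trace of that projection; for example, $\dim\ell^2(S)=d$. Intersections, closed sums, orthogonal complements, kernels and closed images preserve covariance. We use two standard facts [16, Chs. 1 and 6]:

- Nested covariant subspaces of equal dimension coincide almost surely.
- For covariant $\mathsf H$ and $\mathcal K$, $\dim\mathcal K=\dim(\mathcal K\cap\ker\mathsf H)+\dim\overline{\mathsf H\mathcal K}$. This also holds for operators between finite direct sums of copies of $\ell^2$.

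Let $r_0=\min(f_s,B,1)$. Given $0<r<r_0$, put $J=[W-r,W]$. For $0\le p\le m$, define $\mathsf P_p$ with range in that of $\Pi_J$ by

$$\widehat{\mathsf P_pb}(f)=e^{-2\pi jpf_s\Phi}\,(\hat g\hat b)(f-pf_s),\qquad f\in J .$$

This is multiplication of $b_k$ by $e^{2\pi jpf_s(k-\Phi)}$ followed by a convolution, so it is covariant. Put $\mathsf P(z)=\sum_{p=0}^mz^p\mathsf P_p$ and $z_\rho=e^{-2\pi jf_s\rho}$. By (A.1) and (A3),

$$\ker\Gamma_{\Phi+\rho}\subset\ker\mathsf P(z_\rho),\qquad \ker\mathsf P_0=\ker\Pi_J . \tag{B.1}$$

Physical phases lie on the unit circle, and aliasing disappears at $z=0$. The idea of comparing the two comes from Herman's bound for quasi-periodic cocycles [17]. The version we need is algebraic.

**Lemma B.1.** For every covariant subspace $\mathcal K\subset\ell^2$,

$$\sum_{z\in\mathbb C\setminus\{0\}}\Big(\dim\overline{\mathsf P_0\mathcal K}-\dim\overline{\mathsf P(z)\mathcal K}\Big)^+\le m .$$

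*Proof.* Let $\mathcal K'$ be the orthogonal complement of $\mathcal K\cap\ker\mathsf P_0$ in $\mathcal K$. Then $\mathsf P_0$ is injective on $\mathcal K'$, and $\dim\mathcal K'=\dim\overline{\mathsf P_0\mathcal K}$. Put $\mathcal N_z=\mathcal K'\cap\ker\mathsf P(z)$. The term indexed by $z$ is at most $\dim\mathcal N_z$.

Take distinct nonzero $z_1,\dots,z_N$ and vectors $x_u\in\mathcal N_{z_u}$. For $q\in\mathbb Z$, put $s_q=\sum_uz_u^qx_u\in\mathcal K'$. Then

$$\sum_{p=0}^m\mathsf P_ps_{p+q}=\sum_uz_u^q\,\mathsf P(z_u)x_u=0 .$$

Suppose $s_1=\dots=s_m=0$. Injectivity of $\mathsf P_0$ on $\mathcal K'$ gives successively $s_0=s_{-1}=\dots=0$. By the Vandermonde determinant, every $x_u$ is zero. Thus $(x_u)\mapsto(s_1,\dots,s_m)$ is a covariant injection of $\bigoplus_u\mathcal N_{z_u}$ into $(\ell^2)^m$. Hence $\sum_u\dim\mathcal N_{z_u}\le m$. ∎

**Lemma B.2.** Let $S$ be any stationary ergodic pattern of density $d$, independent of $\Phi$. Let $\mathsf H$ be either $\Pi_{J'}$ for an interval with $d<|J'|<1$, or $\Gamma_\Phi^{1/2}$ with $d<r_0$. Then, almost surely:

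(i) $\mathsf H$ is injective on $\ell^2(S)$;

(ii) $\mathsf He_k\notin\overline{\mathsf H\ell^2(S)}$ for every $k\notin S$.

*Proof.* For $\Pi_{J'}$, part (i) is a classical zero count. Suppose $b\in\ell^2(S)$ and $\Pi_{J'}b=0$. Modulo $1$, $\hat b$ is supported on an interval of length $1-|J'|$, with center $f_0$, say. Integrating over this interval, put

$$F(w)=\int\hat b(f)e^{2\pi j(f-f_0)w}\,df .$$

This entire function vanishes on $S^c$ and satisfies $|F(w)|\le Ce^{\pi(1-|J'|)|\operatorname{Im}w|}$. If $F\not\equiv0$, let $N(t)$ count its zeros in $|w|\le t$. Jensen's formula gives

$$\int_1^x\frac{N(t)}t\,dt\le2(1-|J'|)x+O(\log x).$$

The ergodic theorem gives $N(t)\ge2(1-d)t-o(t)$. These bounds contradict $d<|J'|$, so $b=0$.

For $\Gamma_\Phi^{1/2}$, choose $r\in(d,r_0)$. By the case just proved and (B.1), $\dim\overline{\mathsf P_0\ell^2(S)}=d$. The number $\dim\overline{\mathsf P(z_\rho)\ell^2(S)}$ does not depend on $\rho$, because $(\Phi+\rho,S)$ has the law of $(\Phi,S)$. Lemma B.1 forces this number to equal $d$. Hence $\mathsf P(1)$ is injective on $\ell^2(S)$, and (B.1) gives (i).

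For (ii), let $E$ be the set of $k\notin S$ at which it fails. Let $Z$ be an independent i.i.d. pattern of small density $\epsilon>0$. Then $S\cup Z$ is ergodic, and (i) applies to it. The subspaces $\ell^2(S\cup(Z\cap E))$ and $\ell^2(S)$ have the same closed image under $\mathsf H$, and $\mathsf H$ is injective on both. Their dimensions therefore agree:

$$d+\epsilon\Pr\{0\in E\}=d .$$

By stationarity, $E$ is almost surely empty. ∎

It follows that, for $T_s\notin\mathbb Q$,

$$\nu\big((0,\infty)\big)=\min(d,f_s). \tag{B.2}$$

Indeed, by (A.4) the left side equals $\dim\overline{\Gamma_\Phi^{1/2}\ell^2(S)}$. If $f_s>d$, this is $d$ by Lemma B.2. If $f_s\le d$, then $r_0=f_s$, and independently thinning $S$ to any density below $f_s$ gives the lower bound. The upper bound follows from Lemma 2, since $\mathsf M_{\phi,n}$ has at most $f_sn+1$ rows and $(0,\infty)$ is open.

The last lemma concerns the linear combinations of samples that cancel all the continuous symbols. Their coefficient sequences form the space

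$$\mathcal R_\rho=\ell^2(S^c)\cap(\ker\Gamma_{\Phi+\rho})^\perp .$$

**Lemma B.3.** Let $f_s>d$, and let $\rho_1,\rho_2,\dots$ be distinct points of $(0,T_s)$. Almost surely on $\{S_0=0\}$, the vector $e_0$ lies in the closed span of the spaces $\mathcal R_{\rho_u}$ and the vectors $e_k$ with $k<0$, $k\notin S$.

*Proof.* Choose $r\in(d,r_0)$, and let

$$\mathcal Q=\bigcap_u\mathcal R_{\rho_u}^\perp=\bigcap_u\overline{\ell^2(S)+\ker\Gamma_{\Phi+\rho_u}} .$$

By (B.1), $\mathsf P(z_{\rho_u})\mathcal Q\subset\overline{\mathsf P(z_{\rho_u})\ell^2(S)}$, which has dimension at most $d$. This holds at infinitely many points, so Lemma B.1 gives $\dim\overline{\mathsf P_0\mathcal Q}\le d$. Since $\mathsf P_0$ and $\Pi_J$ have the same kernel, $\dim\overline{\Pi_J\mathcal Q}\le d$ as well. But $\mathcal Q\supset\ell^2(S)$, so Lemma B.2(i) yields

$$\overline{\Pi_J\mathcal Q}=\overline{\Pi_J\ell^2(S)} .$$

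Consequently, every $c\in\ell^2(S^c)$ with $\Pi_Jc=c$ is orthogonal to $\mathcal Q$.

Take a closed interval $J'$ in the interior of $J$, with $|J'|>d$. Let $c$ be the component of $\Pi_{J'}e_0$ orthogonal to $\overline{\Pi_{J'}\ell^2(S)}$. Then $c\in\ell^2(S^c)$ and $\Pi_{J'}c=c$. On $\{S_0=0\}$, Lemma B.2(ii) gives $c_0=\|c\|^2>0$. For all small real $s$, the sequence $(c_ke^{2\pi jsk})_k$ lies in $\ell^2(S^c)$ and has spectrum in $J$. It is therefore orthogonal to $\mathcal Q$.

Now let $x$ be orthogonal to the closed span in the statement. Then $x\in\mathcal Q$, and $\bar x_kc_k=0$ for $k<0$. The power series $\sum_{k\ge0}\bar x_kc_kw^k$ has absolutely summable coefficients and vanishes on an arc of the unit circle. It is thus identically zero, and so $x_0=0$. ∎

## Appendix C: Proof of Thm. 1

Until Step 6, assume $f_s>d$. Write $\mathsf G=\mathsf G_\Phi$ and $Y=Y_\Phi$. The σ-algebras $\mathcal Y=\sigma(\Phi,Y)$ and $\mathcal E=\sigma(\Phi,S)$ are $\mathsf T$-invariant. All σ-algebras are taken modulo null sets.

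Let $(S',U',V')$ be a conditionally independent copy of $(S,U,V)$ given $\mathcal Y$, with symbols $A'$ and labels $L'$. The joint law is stationary. Each copy separately is independent of $\Phi$, and both have the samples $Y$. A variable is $\mathcal Y$-measurable exactly when its two copies agree almost surely.

### Step 1: The samples determine the pattern

Let $\kappa_k$ be the distance from $\mathsf Ge_k$ to $\overline{\mathsf G\ell^2(S')}$, and let $a=\mathbb E[S_0\kappa_0^2]$. By Lemma B.2(ii), $\kappa_0>0$ almost surely on $\{S_0'=0\}$. It suffices to prove $a=0$, since then $S\subset S'$, and $S=S'$ by symmetry.

Let $\Pi$ project onto the orthogonal complement of $\{\mathsf Ge_k:k\in S'\cap[n]\}$. Regard $\mathsf M=\Pi\mathsf G1_{S\cap[n]}$ as a map on $\mathbb R^n$. Then

$$\Pi\mathsf G1_{[n]}(A-A')=\mathsf MV_{[n]}-y,$$

where $\mathsf M$ and $y$ are functions of $\mathcal C=(\Phi,L_{[n]},L'_{[n]})$. Applying (A.3) to both copies gives $\mathbb E\|\mathsf MV_{[n]}-y\|^2=o(n)$. Also, $\|\mathsf M\|\le\gamma$ and $\mathbb E\|\mathsf M\|_{\rm F}^2\ge na$.

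Fix $t>0$. Compare the conditional law of $V_{[n]}$ given $\mathcal C$ with the density proportional to $\exp(-\frac12\|v\|^2-\frac t2\|\mathsf Mv-y\|^2)$. Its normalizing integral is at most $(2\pi)^{n/2}\det(\mathsf I+t\mathsf M^T\mathsf M)^{-1/2}$. Nonnegativity of relative entropy gives

$$h(V_{[n]}\mid\mathcal C)\le\frac n2\big(\log2\pi+\mathbb EV_0^2\big)+o(n)-\frac12\,\mathbb E\log\det(\mathsf I+t\mathsf M^T\mathsf M).$$

By concavity of the logarithm, the log-determinant is at least $\gamma^{-2}\|\mathsf M\|_{\rm F}^2\log(1+t\gamma^2)$. On the other hand, $V_{[n]}$ is independent of $(\Phi,L_{[n]})$, so $h(V_{[n]}\mid\mathcal C)\ge nh(V_0)-nH(L_0)$. Letting $n\to\infty$,

$$h(V_0)-H(L_0)\le\frac12\big(\log2\pi+\mathbb EV_0^2\big)-\frac a{2\gamma^2}\log(1+t\gamma^2).$$

Since $t$ is arbitrary, $a=0$. Thus $\mathcal E\subset\mathcal Y$.

### Step 2: Cancelling the continuous symbols loses no discrete entropy

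For a finite-valued stationary process $\beta$ and an invariant σ-algebra $\mathcal F$, write

$$\bar H(\beta\mid\mathcal F)=H(\beta_0\mid\beta_{-1},\beta_{-2},\dots,\mathcal F).$$

For an invariant $\mathcal G$, $\bar H(\mathcal G\mid\mathcal F)$ is the supremum over $\mathcal G$-measurable $\beta$. This conditional Kolmogorov–Sinai entropy decreases under conditioning, obeys the chain rule, and is countably subadditive in $\mathcal G$ [18].

Let $\xi$ be any i.i.d. sequence with finitely many real values, independent of $\mathcal E$, and put $\xi_k^*=(1-S_k)\xi_k$. For an $\mathcal E$-measurable $w\in\ell^2$, define

$$\xi(w)=\sum_kw_k(\xi_k-\mathbb E\xi_0).$$

Given $\mathcal E$, this series converges in mean square and is continuous and linear in $w$. So if $\mathcal E$ is known and $\xi(\cdot)$ is known on countably many $\mathcal E$-measurable subspaces, then $\xi(\cdot)$ is known on their closed span. Let $\mathcal F_\rho$ be the invariant σ-algebra generated by $\mathcal E$ and the variables $\xi(w)$ with $w\in\mathcal R_\rho$.

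**Lemma C.1.** $\bar H(\xi^*\mid\mathcal F_0)=0$.

*Proof.* We first show that $\bar H(\mathcal F_\rho\mid\mathcal F_0)\to0$ as $\rho\to0$. The entropy of $\mathcal F_0$ is finite, because a circle rotation has zero entropy and $S,\xi$ have finite alphabets. Given $\eta>0$, choose a finite-valued, stationary, $\mathcal F_0$-measurable $\beta$ with $\bar H(\mathcal F_0\mid\beta)<\eta$.

The map $\Phi\mapsto\Phi+\rho$ preserves the law of $(\Phi,S,\xi)$ and commutes with $\mathsf T$. Composition with it carries $\mathcal F_0$ to $\mathcal F_\rho$, and $\beta$ to a process $\beta^\rho$. Hence

$$\bar H(\mathcal F_\rho\mid\mathcal F_0)\le\bar H(\mathcal F_\rho\mid\beta^\rho)+H(\beta_0^\rho\mid\beta_0)<\eta+H(\beta_0^\rho\mid\beta_0).$$

Translations are continuous in $L^1$, so $\Pr\{\beta_0^\rho\ne\beta_0\}\to0$. The last term thus tends to zero, which proves the assertion.

Given $\delta>0$, choose distinct $\rho_u\in(0,T_s)$ with $\sum_{u\ge1}\bar H(\mathcal F_{\rho_u}\mid\mathcal F_0)\le\delta$. Let $\mathcal F_*$ be generated by $\mathcal F_0$ and all the $\mathcal F_{\rho_u}$. By Lemma B.3, $\xi_0^*$ is determined by $\mathcal F_*$ and $(\xi_k^*)_{k<0}$. Therefore

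$$\bar H(\xi^*\mid\mathcal F_0)\le\bar H(\mathcal F_*\mid\mathcal F_0)+\bar H(\xi^*\mid\mathcal F_*)\le\delta .$$

Let $\delta\to0$. ∎

### Step 3: The samples determine the discrete symbols

Put $\tilde A_k=A_k-\mathbb E[A_k\mid\mathcal E]$, and $\tilde A(w)=\sum_kw_k\tilde A_k$ for $\mathcal E$-measurable $w\in\ell^2$. Given $\mathcal E$, the $\tilde A_k$ are independent and centered, with bounded variances. Moreover, $\tilde A(\mathsf G^*e_i)=Y[i]-\mathbb E[Y[i]\mid\mathcal E]$. By Step 1 and continuity in $w$,

$$\tilde A(w)\text{ is }\mathcal Y\text{-measurable whenever }w\in(\ker\mathsf G)^\perp . \tag{C.1}$$

Let $b_k=(1-S_k)(U_k-U_k')$. Applying (C.1) to both copies shows that

$$\sum_{|k|\le N}w_kb_k\to0\text{ in probability, for every }\mathcal E\text{-measurable }w\in\mathcal R_0 . \tag{C.2}$$

We claim that $\bar H(b\mid\mathcal E)=0$. The additive group generated by $\mathcal U$ is isomorphic to some $\mathbb Z^s$. Given $\delta>0$, a large box $\Xi$ in it satisfies $|\Xi+\mathcal U-\mathcal U|\le e^\delta|\Xi|$. Take $\xi$ i.i.d. uniform on $\Xi$, independent of everything else, and put $\zeta=\xi^*+b$.

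By (C.2), $\xi(w)$ can be computed from $(\zeta,\mathcal E)$ for every $w\in\mathcal R_0$. Lemma C.1 then gives $\bar H(\xi^*\mid\zeta,\mathcal E)=0$. Since $(b,\xi^*)$ and $(\zeta,\xi^*)$ determine each other,

$$\bar H(b\mid\mathcal E)+(1-d)\log|\Xi|=\bar H(b,\xi^*\mid\mathcal E)=\bar H(\zeta\mid\mathcal E)\le(1-d)\big(\log|\Xi|+\delta\big).$$

This proves the claim.

We finish with Pinsker's argument that an i.i.d. process is independent of a zero-entropy one. We have

$$H(U_0)=\bar H(U\mid\mathcal E)\le\bar H(b\mid\mathcal E)+\bar H(U\mid b,\mathcal E)\le H(U_0\mid b_0).$$

So $U_0$ is independent of $b_0$, and likewise $U_0'$ is independent of $b_0$. Hence

$$\mathbb Eb_0^2=\mathbb E[b_0(U_0-U_0')]=\mathbb Eb_0\cdot(\mathbb EU_0-\mathbb EU_0')=0 .$$

Thus $L=L'$, and the labels are $\mathcal Y$-measurable.

### Step 4: The samples determine the continuous symbols

By Step 3, $\tilde A(w)$ is $\mathcal Y$-measurable for $w\in\ell^2(S^c)$. Lemma B.2(i) says that $\ell^2(S^c)+(\ker\mathsf G)^\perp$ is dense in $\ell^2$. Together with (C.1), this shows that every $\tilde A_k$, and hence every $A_k$, is $\mathcal Y$-measurable. Fubini's theorem gives part (a).

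### Step 5: Stability at every phase

Let $T_s\notin\mathbb Q$, let $\eta>0$, and let $\chi$ be a real function with $\mathbb E\chi(A_0)^2<\infty$. By Step 4, $\chi(A_0)$ is approximated, with mean-square error at most $\eta/2$, by a bounded Lipschitz function

$$\psi\big(\Phi,(X(\Phi+iT_s))_{|i|\le N}\big).$$

Its error $e(\varphi)$ at $\Phi=\varphi$ is bounded and continuous on $[0,T_s)$.

For a fixed phase $\phi$, put $\varphi_k=(\phi-k)\bmod T_s$. Let $\psi_k$ apply $\psi(\varphi_k,\cdot)$ to the samples at the times $k+\varphi_k+iT_s$, $|i|\le N$. Its error on $Y_\phi$ is $e(\varphi_k)$. By equidistribution, the average of these errors converges to a limit of at most $\eta/2$.

Each sample is used by a bounded number of the $\psi_k$. The Lipschitz property therefore gives a constant $C_\eta$ such that

$$\frac1n\sum_{k\in[n]}\mathbb E\big(\chi(A_k)-\psi_k(\tilde Y)\big)^2\le\eta+\frac{C_\eta}n\sum_{i\in\mathcal I_n}\mathbb E\big(\tilde Y[i]-Y_\phi[i]\big)^2+o(1). \tag{C.3}$$

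The $o(1)$ term is uniform in $\tilde Y$. It includes the boundedly many $k$ near the ends of the block, where we use boundedness of $\psi$. Taking $\chi(x)=x$ proves part (b).

### Step 6: The converse

This is the usual dimension count (compare [7]). Let $f_s<d$. Estimators of a fixed range $K$ use at most $f_sn+O(1)$ samples to estimate $A_{[n]}$. Reveal all the labels, all $V_k$ with $k\notin[n]$, and all $V_k$ with $k\in[n]\setminus S$.

Condition on the labels and on the $V_k$ outside $[n]$. The remaining information is an orthogonal projection $\Pi V_{[n]}$, whose kernel has dimension $q\ge|S\cap[n]|-f_sn-O(1)$. Let $\mathcal D$ be the conditional minimum mean-square error for $V_{[n]}$. If $q>0$, the chain rule and the Gaussian entropy bound give

$$nh(V_0)\le\frac{n-q}2\log(2\pi e\sigma^2)+\frac q2\log\frac{2\pi e\mathcal D}q .$$

Equivalently, $\mathcal D\ge q\sigma^2e^{-2n\Delta/q}$, and this bound increases with $q$. By the ergodic theorem and Fatou's lemma, the limiting error per symbol is at least

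$$(d-f_s)\,\sigma^2e^{-2\Delta/(d-f_s)}>0,$$

even without noise. The bound does not depend on $K$, which proves part (c). ∎

## Appendix D: Proofs of Thm. 2 and Corollary 1

Both directions compare $V$ with a Gaussian source, in the manner of [19].

### Converse

Fix $D$, with water level $\theta$, and codes achieving $(R,D)$. Put $n=\lfloor lT_s\rfloor$. The sets $\mathcal I_n$ and $[l]$ differ in $O(1)$ indices; set $\hat Y=0$ outside $[l]$. Write $\mathbf V=V_{S\cap[n]}$. By (A.3), there is a function $y$ of $(\hat Y,L_{[n]})$ with

$$\mathbb E\|\mathsf M_{\phi,n}\mathbf V-y\|^2\le lD+o(l).$$

Also,

$$lR\ge I(L_{[n]};\hat Y)+I(\mathbf V;\hat Y\mid L_{[n]}).$$

Condition on a value of $L_{[n]}$, and use an orthonormal eigenbasis of $\mathsf M_{\phi,n}^T\mathsf M_{\phi,n}$. Let $\sigma^2\epsilon_u\le\sigma^2$ be the minimum mean-square error of the $u$th coordinate of $\mathbf V$ given $\hat Y$. The conditional distortion is at least $\sum_u\lambda_u\epsilon_u$. By the Gaussian entropy bound, the conditional mutual information is at least $\sum_u(-\frac12\log\epsilon_u-\Delta)$. For $0<\epsilon\le1$,

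$$-\frac12\log\epsilon+\frac{\lambda\epsilon}{2\theta}\ge\frac12\log^+\frac\lambda\theta+\frac{\min(\lambda,\theta)}{2\theta}.$$

Averaging, and using Lemma 2 and (1), we obtain

$$R\ge R_G(D)-T_s\,d\,\Delta+T_s\liminf_{l\to\infty}\frac1nI(L_{[n]};\hat Y). \tag{D.1}$$

Dropping the last term gives the lower bound in (2).

Now suppose $f_s>d$. Apply (C.3) with $\tilde Y=\hat Y$, and with $\chi(A_k)$ an integer that identifies $L_k$. Rounding $\psi_k(\hat Y)$ gives label estimates with limiting average error probability at most $4(\eta+C_\eta f_sD)$. This is arbitrarily small if we choose first $\eta$ and then $D$ small. By Fano's inequality, the limit inferior in (D.1) is at least $\bar H(L)-o(1)$ as $D\to0$, uniformly over the codes. This proves the lower bound in (3).

### Achievability

*Reduction to finitely many memoryless sources.* Divide time into blocks of $n$ symbols. Block $v$ has phase $(\phi-vn)\bmod T_s$. Partition $[0,T_s)$ into finitely many intervals on which $\mathcal I_n$ is constant, and choose a representative phase in each.

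Replace the samples in each block by those that its own symbols would produce at the representative phase. By (A.3) and norm continuity, sufficiently fine partitions make the mean-square change per sample tend to zero as $n\to\infty$. By the triangle inequality, it suffices to construct codebooks for this modified source and to use them with nearest-neighbor encoding.

First describe the labels. By the Shannon–McMillan theorem, any rate above $\bar H(L)$ per symbol suffices, with vanishing failure probability. Define the *class* of a block as its phase interval together with its pattern. The decoder now knows all the classes.

The block phases equidistribute. Weak mixing makes the variance of each class frequency tend to zero. Hence each class frequency converges in probability to the product of the interval's relative length and the pattern's probability.

Given the labels, the vectors $\mathbf V$ within a class are i.i.d., and their distortion measure is $\|\mathsf M(\mathbf v-\hat{\mathbf v})\|^2$ for a fixed matrix $\mathsf M$. The memoryless source coding theorem [20, Sec. 9.6] attains the mutual information and the distortion of any test channel, up to arbitrarily small excesses. We apply it to each class.

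If the labels or the class frequencies are atypical, output zero. This keeps the rate fixed. It adds vanishing distortion, because the variables $X(t)^2$ are uniformly integrable by mean-square continuity and cyclostationarity.

*The test channel.* Let $\mathbf Z=(\mathbf V-\mathbb E\mathbf V)/\sigma$ and $\epsilon_u=\min(1,\theta/\lambda_u)$, with $\epsilon_u=1$ if $\lambda_u=0$. In the eigenbasis, put

$$\hat Z_u=(1-\epsilon_u)Z_u+\sqrt{\epsilon_u(1-\epsilon_u)}\,N_u,$$

with independent standard normal $N_u$. The distortion is $\sum_u\min(\lambda_u,\theta)$, and

$$I(\mathbf Z;\hat{\mathbf Z})=\frac12\sum_u\log^+\frac{\lambda_u}\theta-\mathrm{KL}(\hat{\mathbf Z}\,\|\,\hat{\mathbf Z}_G),$$

where $\hat{\mathbf Z}_G$ is centered Gaussian with covariance $\operatorname{diag}(1-\epsilon_u)$.

To bound the last term, add independent Gaussian noise of covariance $\operatorname{diag}(\epsilon_u)$ to $\hat{\mathbf Z}$, and call the result $\tilde{\mathbf Z}$. The same operation turns $\hat{\mathbf Z}_G$ into a standard normal vector. Data processing and superadditivity against a product measure give, in the original coordinates,

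$$\mathrm{KL}(\hat{\mathbf Z}\,\|\,\hat{\mathbf Z}_G)\ge\sum_k\mathrm{KL}\big(\tilde Z_k\,\|\,\mathcal N(0,1)\big).$$

Moreover, $\mathbb E\|\tilde{\mathbf Z}-\mathbf Z\|^2=2\sum_u\epsilon_u$.

Let $\Delta_x$ be the infimum of $\mathrm{KL}(\tilde Z\,\|\,\mathcal N(0,1))$ over all couplings with $\mathbb E(\tilde Z-(V_0-\mathbb EV_0)/\sigma)^2\le x$. This function of $x$ is convex and takes values in $[0,\Delta]$. By lower semicontinuity of relative entropy, $\Delta_x\to\Delta$ as $x\to0$.

Apply Jensen's inequality over coordinates and classes, and let $n\to\infty$, using the uniformity in Lemma 2. The vanishing excess distortion is absorbed by first using a slightly smaller water level, since all terms are continuous in $\theta>0$. We obtain

$$R(D)\le R_G(D)+T_s\bar H(L)-T_s\,d\,\Delta_{x(\theta)},\qquad x(\theta)=\frac2d\int\min(1,\theta/\lambda)\,d\nu .$$

Since $\Delta_x\ge0$, this gives the upper bound in (2). If $f_s>d$, then $\nu(\{0\})=0$ by (B.2). Hence $x(\theta)\to0$ as $D\to0$, which gives the upper bound in (3). ∎

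### Proof of Corollary 1

Let $\mu=\nu((0,\infty))$. As $\theta\to0$, dominated convergence in (1) gives

$$\frac D\theta\to T_s\mu,\qquad \frac{R_G(D)}{\frac12\log(1/\theta)}\to T_s\mu .$$

The corollary follows from (2) and (B.2). ∎

## References

[1] Z. Tan, R. Dabora and H. V. Poor, "On the rate-distortion function for sampled cyclostationary Gaussian processes with memory: Extended version with proofs," arXiv:2405.11405, 2024.

[2] Z. Tan, R. Dabora and H. V. Poor, "The rate-distortion function for sampled cyclostationary Gaussian processes with memory and with bounded processing delay: Extended version with proofs," arXiv:2507.00656, 2025.

[3] E. Abakasanga, N. Shlezinger and R. Dabora, "The rate distortion function of asynchronously sampled memoryless cyclostationary Gaussian processes," arXiv:2003.00262, 2020.

[4] A. Kipnis, A. J. Goldsmith and Y. C. Eldar, "The distortion rate function of cyclostationary Gaussian processes," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

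[5] W. A. Gardner, A. Napolitano and L. Paura, "Cyclostationarity: Half a century of research," *Signal Process.*, vol. 86, 2006.

[6] Y. Wu and S. Verdú, "Rényi information dimension: Fundamental limits of almost lossless analog compression," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[7] Y. Wu and S. Verdú, "Optimal phase transitions in compressed sensing," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[8] D. L. Donoho, A. Javanmard and A. Montanari, "Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[9] S. Haghighatshoar and E. Abbe, "Polarization of the Rényi information dimension with applications to compressed sensing," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[10] S. Jalali and H. V. Poor, "Universal compressed sensing," arXiv:1406.7807, 2014.

[11] Y. Gutman and A. Śpiewak, "Optimal compressed sensing for mixing stochastic processes," arXiv:2507.23175, 2025.

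[12] A. Javanmard and A. Montanari, "Subsampling at information theoretically optimal rates," arXiv:1202.2525, 2012.

[13] M. Vetterli, P. Marziliano and T. Blu, "Sampling signals with finite rate of innovation," *IEEE Trans. Signal Process.*, vol. 50, 2002.

[14] A. György, T. Linder and K. Zeger, "On the rate-distortion function of random vectors and stationary sources with mixed distributions," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[15] R. M. Gray, D. L. Neuhoff and P. C. Shields, "A generalization of Ornstein's $\bar d$ distance with applications to information theory," *Ann. Probab.*, vol. 3, 1975.

[16] W. Lück, *$L^2$-Invariants: Theory and Applications to Geometry and K-Theory*. Springer, 2002.

[17] M. R. Herman, "Une méthode pour minorer les exposants de Lyapounov et quelques exemples montrant le caractère local d'un théorème d'Arnold et de Moser sur le tore de dimension 2," *Comment. Math. Helv.*, vol. 58, 1983.

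[18] T. Downarowicz, *Entropy in Dynamical Systems*. Cambridge Univ. Press, 2011.

[19] J. Binia, M. Zakai and J. Ziv, "On the ε-entropy and the rate-distortion function of certain non-Gaussian processes," *IEEE Trans. Inf. Theory*, vol. 20, 1974.

[20] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.
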